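# Totally Dual Integral Systems with Fractional Coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every integer polyhedron is defined by a totally dual integral system $Ax\le b$ with $b$ integer. We ask how many inequalities are needed when $A$ may be fractional. We show that a full-dimensional integer polytope in $\mathbb R^n$ with $m$ facets has an integer translate for which $m+\binom{m-n}{2}$ inequalities suffice, and that this number is best possible whenever $n\ge4$ and $m\ge n+8$. No bound in terms of $m$ holds if $A$ must be integer or if translation is forbidden. Without translation, we obtain bounds for integer polyhedra whose affine hull misses the origin, for down-monotone 0-1 polytopes, and for $b$-matching polytopes.

## 1. INTRODUCTION

A rational system $Ax\le b$ is *totally dual integral* (TDI) when the dual of $\max\{cx:Ax\le b\}$ has an integer optimal solution for every integer $c$ with a finite maximum. Edmonds and Giles [6] proved that if $b$ is also integer, then the system defines an *integer polyhedron*, one with an integer point in each nonempty face. Giles and Pulleyblank [8] supplied two converses.

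**THEOREM 1.1** [8]. (a) *Every rational system becomes TDI when multiplied by a suitable positive rational number.*

(b) *Every integer polyhedron is defined by a TDI system with integer right-hand sides.*

They closed by asking for a minimal system as in (b). The question has since been studied under the additional requirement that $A$ be integer. With that requirement, Schrijver [12] showed that a full-dimensional polyhedron has a unique minimal TDI system, and Pulleyblank [11] and Cook [4] found this system for $b$-matchings. More recent work [1, 9] relaxes the integrality of the dual solution.

However, neither the Edmonds–Giles theorem nor the question in [8] requires $A$ to be integer. Part (a) adds no inequalities but may spoil $b$, while part (b) keeps $b$ integer and adds inequalities. How few must be added if we use fractional coefficients and keep $b$ integer? We know of no earlier treatment of this question.

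Call a system *admissible* for an integer polyhedron $P$ if it is rational and TDI, has integer right-hand sides, and defines $P$. Let $\rho(P)$, $\tau(P)$ and $\sigma(P)$ be the least number of inequalities in, respectively, a defining system, an admissible system, and an admissible system with integer matrix. Thus $\rho\le\tau\le\sigma$. Integer translations preserve $\rho$ and $\sigma$, but not $\tau$. Our main result is the following.

**THEOREM 1.2.** (a) *If $P\subseteq\mathbb R^n$ is a full-dimensional integer polytope with $m$ facets, then for some $w\in\mathbb Z^n$,*
$$\tau(P-w)\le m+\binom{m-n}{2}.$$

(b) *For all $n\ge4$ and $m\ge n+8$ there is such a polytope with $\tau(P-w)\ge m+\binom{m-n}{2}$ for every $w\in\mathbb Z^n$.*

In Sec. 2 we prove (a). We also show that $\tau$ and $\sigma$ are unbounded on triangles, and that $\tau=\rho$ whenever the affine hull misses the origin. In Sec. 3 we prove (b).

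In Sec. 4 we consider packing polytopes in their usual position. For full-dimensional down-monotone 0-1 polytopes we show that $\tau\le2^{O(n\log n)}$, although $\sigma$ can be $2^{\Omega(n^2\log n)}$. For $b$-matchings, where $\sigma-\rho$ can be exponential, we show that $\tau-\rho$ is at most the number of edges, and that this is asymptotically best possible.

Throughout we count inequalities only. We claim no polynomial bound on the encoding length of the coefficients or of $w$.

## 2. SCALING AND PAIRING

All polyhedra are rational and nonempty. We identify an inequality $ax\le b$ with its *slack*, the affine function $s(x)=b-ax$. Its right-hand side is then $s(0)$.

A *supporting function* of an integer polyhedron $P$ is an affine function with integer coefficients whose minimum over $P$ is zero. These are the functions $\max\{cy:y\in P\}-cx$, for integer $c$ with a finite maximum. Hence a defining system is TDI if and only if every supporting function is a nonnegative integer combination of its slacks. A slack that occurs in such a combination vanishes at every point of $P$ at which the supporting function does.

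By Theorem 1.1(a), every rational system defining $P$ has a *denominator*. By this we mean a positive integer $\beta$ such that every supporting function is a nonnegative combination of the slacks with multipliers in $\beta^{-1}\mathbb Z$.

As an example, take the triangle with vertices $(0,1)$ and $(\pm1,1-L)$, where $L$ is a positive integer. A valid slack that vanishes at $(0,1)$ has the form $a(1-x_2)-a'x_1$ with $|a'|\le La$. In an admissible system $a$ is an integer, so $a\ge1$ unless the slack is zero. It follows that each supporting function $1-x_2-jx_1$, for integer $j$ with $|j|\le L$, must itself belong to the system. Thus $\sigma\ge\tau\ge2L+1$.

Nothing of this kind happens when the affine hull misses the origin.

**THEOREM 2.1.** *If the affine hull of an integer polyhedron $P$ does not contain the origin, then $\tau(P)=\rho(P)$.*

*Proof.* Let $P$ have $m$ facets and codimension $k\ge1$. Any defining system has an inequality for each facet. It also has at least $k+1$ implicit equalities, since their left-hand sides have rank $k$ and are positively dependent. So $\rho(P)\ge m+k+1$.

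Write the affine hull as $g_1=\dots=g_k=0$, where the $g_j$ are rational affine functions with $g_1(0)=1$ and $g_j(0)=0$ for $j\ge2$. Put $g_0=-(g_1+\dots+g_k)$. By subtracting multiples of $g_1$, choose rational facet slacks $s_1,\dots,s_m$ with $s_i(0)=0$. The $s_i$ and $g_j$ together define $P$. Let $\beta$ be a denominator of this system.

Write a supporting function as $f=\sum y_is_i+\sum z_jg_j$, with nonnegative multipliers in $\beta^{-1}\mathbb Z$. Since $g_0+\dots+g_k=0$, we may increase all the $z_j$ equally until $z_0$ is an integer. Then $z_1=z_0+f(0)$ is an integer too. Hence $g_0$, $g_1$, the $g_j/\beta$ with $j\ge2$, and the $s_i/\beta$ form an admissible system. ∎

The theorem applies, for instance, to perfect matching and travelling salesman polytopes. It also applies to $P\times\{1\}$ for every integer polyhedron $P$.

In this proof the last multiplier was an integer because the optimum value was. The next lemma uses the same idea. It adds inequalities that move all fractional parts onto a single multiplier.

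**LEMMA 2.2.** *Let an integer polyhedron $P$ be defined by slacks $s_1,\dots,s_m$ with integer coefficients and with denominator $\beta$. Let $I$ be the set of $i$ for which $\beta$ does not divide $s_i(0)$. If $|s_i(0)|\ge m\beta^2$ for all $i\in I$, then $\tau(P)\le m+\binom{|I|}{2}$.*

*Proof.* Put $r_i=s_i/|s_i(0)|$ for $i\in I$, and $r_i=s_i/\beta$ otherwise. Each $r_i(0)$ is an integer, and it is $\pm1$ when $i\in I$. For $i<j$ in $I$ put
$$r_{ij}=\theta_{ij}r_i+\frac1\beta r_j,\qquad
\theta_{ij}=\begin{cases}1-1/\beta&\text{if }r_i(0)=r_j(0),\\ 1/\beta&\text{otherwise.}\end{cases}$$
Then $r_{ij}$ is nonnegative on $P$ and $r_{ij}(0)$ is an integer. We show that the $r_i$ and $r_{ij}$ form a TDI system.

A supporting function can be written $f=\sum y_is_i$ with $y\ge0$ and $\beta y$ integer. Rewrite this as $f=\sum\eta_ir_i$. For $i\notin I$, $\eta_i$ is an integer. For $i\in I$, $\beta\eta_i$ is an integer, and either $\eta_i=0$ or $\eta_i\ge m\beta$.

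If $\eta$ vanishes on $I$ we are done. Otherwise let $i$ be the least member of $I$ with $\eta_i>0$. For each $j>i$ in $I$, do the following:

- give $r_{ij}$ the integer multiplier $k_j=\beta(\eta_j-\lfloor\eta_j\rfloor)<\beta$;
- replace $\eta_j$ by $\lfloor\eta_j\rfloor$;
- decrease $\eta_i$ by $k_j\theta_{ij}$.

The combination still equals $f$. The total decrease of $\eta_i$ is less than $m\beta$, so all multipliers remain nonnegative. All except possibly $\eta_i$ are now integers. Evaluating at the origin, where $f$ is an integer and $r_i=\pm1$, shows that $\eta_i$ is an integer as well. ∎

*Proof of Theorem 1.2(a).* Let $s_i(x)=b_i-a_ix$ be facet slacks with integer coefficients and denominator $\beta$. For $w\in\mathbb Z^n$, the slacks $s_i(x+w)$ define $P-w$, have denominator $\beta$, and have right-hand sides $s_i(w)$.

Choose a vertex $v$ of $P$ and an integer vector $z$ with $a_iz\ne0$ for all $i$. Put $w=v+K\beta z$, where $K$ is a positive integer. Then $s_i(w)=s_i(v)-K\beta a_iz$. This is divisible by $\beta$ for each of the at least $n$ facets through $v$. For large $K$, every $|s_i(w)|$ is at least $m\beta^2$. Lemma 2.2 now applies with $|I|\le m-n$. ∎

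## 3. A LOWER BOUND FOR ALL TRANSLATES

Suppose that two facet slacks are congruent modulo a prime. As we shall see, this forces an extra inequality unless the prime divides their right-hand sides. We therefore arrange congruences that no translation can accommodate all at once. Before proving Theorem 1.2(b), we carry out this construction in dimension four. Congruences between affine functions are meant coefficientwise.

**LEMMA 3.1.** *For every $k\ge10$ there is a simple four-dimensional integer polytope $Q\subseteq\mathbb R^4$ with $k$ facets, any two of which meet, and with integer facet slacks $H_1,\dots,H_k$ having the following property. For every set $M$ of five disjoint pairs from $\{1,\dots,k\}$ and every $w\in\mathbb Z^4$, there are a pair $\{i,j\}\in M$ and a prime $p$ such that*
$$H_i\equiv H_j\pmod p\qquad\text{and}\qquad H_i(w)\not\equiv0\pmod p.$$

*Proof.* The polar of a four-dimensional cyclic polytope with $k$ vertices is simple, and any two of its facets meet. Let $h_1^0,\dots,h_k^0$ be its facet slacks. Because it is simple, sufficiently small changes in their coefficients preserve its combinatorial type.

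For $i=1,\dots,k$ put
$$q_i(x)=i^4+i^3x_4+i^2x_3+ix_2+x_1.$$
Assign distinct primes $p_M>k$ to the sets $M$. For each $M$, with $p=p_M$, impose the following conditions on integer affine functions $h_1,\dots,h_k$:
$$h_j\equiv\begin{cases}q_i+p\,q_j&\text{if }\{i,j\}\in M\text{ for some }i<j,\\ q_j&\text{otherwise}\end{cases}\pmod{p^2}.$$
By the Chinese remainder theorem, all these conditions together prescribe one residue modulo $R=\prod_Mp_M^2$ for each coefficient. So for any $K$ they can be met with every coefficient of $h_j-Kh_j^0$ at most $R$ in absolute value. For large $K$, the $h_j$ define a rational polytope $Q'$ of the original combinatorial type.

We claim that no $p=p_M$ divides a denominator of a vertex of $Q'$. A vertex is determined by four equations $h_j=0$. Whenever both members $i<j$ of a pair in $M$ occur among them, replace $h_j$ by $(h_j-h_i)/p$. This function has integer coefficients and is congruent to $q_j$ modulo $p$. If $j$ occurs without its smaller partner $i$, then $h_j\equiv q_i\pmod p$, and no other equation reduces to $q_i$. We obtain an equivalent integer system that reduces modulo $p$ to four different functions $q_l$. Its determinant is a nonzero Vandermonde determinant modulo $p$, and Cramer's rule proves the claim.

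Let $d$ be the least common denominator of the vertices of $Q'$. Put $Q=dQ'$ and $H_j(x)=d\,h_j(x/d)$.

Now fix $M$ and $w$, and let $p=p_M$. Since $p$ does not divide $d$, there is $\xi\in\mathbb Z^4$ with $d\xi\equiv w\pmod p$. For each pair $i<j$ in $M$ we have $H_i\equiv H_j$ and $H_i(w)\equiv d\,q_i(\xi)$ modulo $p$. As a function of $i$, $q_i(\xi)$ is a monic polynomial of degree four. It therefore cannot vanish modulo $p$ at the smaller members of all five pairs. ∎

We also need a theorem of Erdős and Gallai [7]: a simple graph on $k\ge2t+1$ nodes with no $t+1$ disjoint edges has at most
$$\max\left\{\binom{2t+1}{2},\ \binom k2-\binom{k-t}{2}\right\}$$
edges. For $t=4$ and $k\ge12$, the second term is the larger.

*Proof of Theorem 1.2(b).* Apply Lemma 3.1 with $k=m-n+4\ge12$. We raise the dimension by the wedge construction of Klee and Walkup [10]. Let $P$ consist of the points $(x,z)\in\mathbb R^4\times\mathbb R^{n-4}$ satisfying
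$$z\ge0,\qquad H_1(x)-\sum_l z_l\ge0,\qquad H_i(x)\ge0\quad(2\le i\le k).$$
Its vertices are the points $(v,0)$ and $(v,H_1(v)e_l)$, where $v$ is a vertex of $Q$ and $e_l$ is a unit vector. Each lies on exactly $n$ of the bounding hyperplanes. So $P$ is a simple integer polytope with $k+n-4=m$ facets.

Divide the facets into $k$ classes. Class 1 consists of the first $n-3$ facets, whose slacks sum to $H_1$. For $i\ge2$, class $i$ consists of the single facet with slack $H_i$. The face $F_{ij}$ on which $H_i=H_j=0$ is nonempty, and the facets containing it are exactly those in classes $i$ and $j$.

Since $P$ is simple, a valid slack that vanishes somewhere on $P$ is a unique nonnegative combination of the slacks of the facets containing its zero set. Call the set of classes occurring in this combination its *support*.

Fix $\bar w=(w,w')\in\mathbb Z^4\times\mathbb Z^{n-4}$. An admissible system for $P-\bar w$ translates into a TDI system for $P$ all of whose slacks take integer values at $\bar w$. Take such a system. It contains $m$ slacks that define facets, and these have one-element supports. Let $\Gamma$ be the graph on $\{1,\dots,k\}$ whose edges are the pairs that are not the support of any slack in the system.

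Suppose that $\Gamma$ has five disjoint edges. Lemma 3.1 gives an edge $\{i,j\}$ of $\Gamma$ and a prime $p$ such that
$$f=\frac1pH_i+\frac{p-1}{p}H_j$$
has integer coefficients, while $H_i(w)/p$ is not an integer. The function $f$ is a supporting function vanishing on $F_{ij}$. So it is a nonnegative integer combination of slacks of the system whose supports lie in $\{i,j\}$. None of these supports equals $\{i,j\}$.

The slacks of the facets containing $F_{ij}$ are linearly independent. Hence the terms with support $\{i\}$ sum to $H_i/p$. But each of those terms is an integer at $\bar w$, a contradiction.

By the Erdős–Gallai theorem, at least $\binom{k-4}{2}=\binom{m-n}{2}$ pairs are not edges of $\Gamma$. Each is the support of a further slack in the system. ∎

## 4. PACKING POLYTOPES

We now leave the polytope where it is. A 0-1 polytope $P$ is *down-monotone* if $0\le x'\le x\in P$ implies $x'\in P$. For such polytopes a large nonnegative objective function has a large optimum value, and this can take the place of a distant origin.

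**THEOREM 4.1.** (a) *Every full-dimensional down-monotone 0-1 polytope $P\subseteq\mathbb R^n$, $n\ge2$, has $\tau(P)\le2^{O(n\log n)}$.*

(b) *For infinitely many $n$ there is a graph on $n$ nodes whose stable set polytope has $\sigma\ge2^{\Omega(n^2\log n)}$.*

*Proof.* (a) We first find a small family of dual bases. A *flag* is a chain $F_0\subset\dots\subset F_{n-1}$ of faces with $\dim F_l=l$. A triangulation of $P$ on its own vertices has at most $n!$ full-dimensional simplices, since each has volume at least $1/n!$. Every flag of $P$ is spanned by a flag of one of these simplices. So $P$ has at most $n!\,(n+1)!$ flags, and at most that many facets.

For each nonempty proper face $F$, fix a facet containing it, and let $s_F$ be the slack of that facet with relatively prime integer coefficients. Suppose that an affine function $f$ is nonnegative on $P$ and vanishes on $F$. Subtract the largest multiple of $s_F$ that leaves it nonnegative. The remainder vanishes on $F$ and at a vertex where $s_F>0$. It therefore vanishes on a face $F'\supset F$ of the next dimension on which $s_F$ is not identically zero.

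Starting at a vertex and repeating, we express any supporting function as a nonnegative combination of $s_{F_0},\dots,s_{F_{n-1}}$ for some flag. The linear parts of these slacks are independent, because $s_{F_l}$ is nonconstant on $F_{l+1}$ (where $F_n=P$), while all the later ones vanish there.

Let $\mathcal B$ be the family of bases so obtained, and let $D_B$ be the absolute value of the determinant of $B\in\mathcal B$. Then $|\mathcal B|\le n!\,(n+1)!$. The entries of a primitive facet normal are at most $n!$ in absolute value, so $D_B\le(n!)^{n+1}\le2^{n^3}$.

Up to scaling, the facet slacks of $P$ are the coordinates $x_l$ and certain functions $r_i$ with $r_i(0)=1$. Let $\beta$ be a common multiple of the $D_B$. Take the following slacks:

1. all $x_l/\beta$ and all $r_i$;
2. all $(1-\theta)r_i+\theta r_j$, where the facets $i\ne j$ belong to some $B\in\mathcal B$ and $\theta=2^t/D_B<1$ for an integer $t\ge0$;
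3. the supporting functions of all objectives $c\in\{0,1,\dots,n^5\}^n$.

There are $2^{O(n\log n)}$ of them. They define $P$ and have integer right-hand sides.

Let $f=\delta-cx$ be a supporting function. Suppose first that $\delta\le n^5$. Since $P$ contains the unit vectors, every $c_l$ is at most $n^5$. Replacing the negative entries of $c$ by zero does not change $\delta$. So $f$ is a slack of type 3 plus nonnegative integer multiples of the $x_l$.

Now suppose that $\delta>n^5$. Express $f=\sum\eta_ir_i+\sum z_lx_l$ using one basis $B\in\mathcal B$. All multipliers lie in $D_B^{-1}\mathbb Z$. Since $\sum\eta_i=\delta$, some $\eta_i$ exceeds $n^4$.

For each $j\ne i$, the fractional part of $\eta_j$ is a sum of at most $n^3$ numbers $2^t/D_B$. Use the corresponding slacks of type 2 once each, round $\eta_j$ down, and decrease $\eta_i$ to compensate. The total decrease is at most $n^4$, so $\eta_i$ stays nonnegative. Evaluation at the origin shows that it is now an integer. Each $z_lx_l$ is an integer multiple of $x_l/\beta$, so the system is TDI.

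(b) By a theorem of Alon and Vũ [2] (see [13, Corollary 26]), there are $k$ affinely independent 0-1 points in $\mathbb R^k$ whose hyperplane $\mu x=D$ has a primitive integer normal with $\max_j|\mu_j|\ge k^{(1/2-o(1))k}$. After complementing and permuting coordinates, we may assume that $\mu\ge0$ and that $\mu_1$ is largest. Regard the points as sets $S_1,\dots,S_k$. The weightings that give all these sets the same weight are exactly the multiples of $\mu$.

Replace element 1 by $k+1$ copies, both in the ground set and in each $S_i$ containing it. Call the new ground set $X$. Form a graph on $n=3k+1$ nodes, consisting of the stable set $X$, a clique $u_1,\dots,u_k$, and one further node $s$. Join $u_i$ to $X\setminus S_i$, and join $s$ to $X$. The stable sets are the subsets of
$$X,\qquad S_i\cup\{u_i\},\qquad\{s,u_i\}\qquad(1\le i\le k).\tag{1}$$

Define $c$ by splitting $\mu_1$ into nonnegative integers on the copies of element 1, giving the other elements their weights $\mu_j$, and setting $c_s=D$ and $c_{u_i}=\sum_j\mu_j-D$. Then $c\ge0$, and all the sets (1) are optimal.

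Let $a$ be an integer row used in an optimal dual solution for $c$. It is maximized by all the sets (1). These cover the nodes, so $a\ge0$. Comparing their weights shows that the $a_{u_i}$ are all equal and that $a(S_i)=a_s$ for every $i$. Merging the copies of element 1 therefore turns the restriction of $a$ to $X$ into $\lambda\mu$, for a nonnegative integer $\lambda$. If $\lambda=0$, then all the sets (1) have weight zero, and $a=0$.

For $c$ itself $\lambda=1$. So an integer dual solution uses just one nonzero row, namely $c$. There are $\binom{\mu_1+k}{k}\ge(\mu_1/k)^k=2^{\Omega(n^2\log n)}$ choices of $c$. ∎

The order of the exponent in (a) cannot be improved. Bárány and Pór [3] found 0-1 polytopes with $2^{\Omega(n\log n)}$ facets. Any 0-1 polytope is affinely isomorphic to a face of the down-monotone hull of the points $(x,\mathbf 1-x)$, where $x$ runs over its vertices.

Finally we turn to the example that Giles and Pulleyblank gave for a gap between the two kinds of minimal system. Let $G=(V,E)$ be a loopless graph and $b$ a vector of positive integers indexed by $V$. Write $\delta(U)$ for the set of edges leaving $U$, and $E[U]$ for the set of edges inside $U$. Let $P(G,b)$ be the convex hull of the *$b$-matchings*, the nonnegative integer vectors $x$ with $x(\delta(v))\le b_v$ for all $v$. A $b$-matching is *perfect* if equality holds at every node.

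We use two known results.

- Edmonds [5] showed that $P(G,b)$ is defined by $x\ge0$, the degree inequalities, and $x(E[U])\le\lfloor b(U)/2\rfloor$ for all $U$ with $b(U)$ odd.
- By the theorem of Pulleyblank [11] and Cook [4], each inequality of the minimal TDI system with integer matrix either defines a facet or has the form $x(E[U])\le b(U)/2$, where $G[U]$ has a perfect $b$-matching.

Inequalities of the latter form can far outnumber the facets. For $G=K_k$ with $k\ge3$ and all $b_v=2$, there are $\binom{k+1}2$ facets, but that system has an inequality for every $U$ with $|U|\ge3$.

**THEOREM 4.2.** *For all $G$ and $b$, the polytope $P=P(G,b)$ satisfies $\tau(P)\le\rho(P)+|E|$. For $G=K_k$ with all $b_v=3$,*
$$\tau(P)\ge\rho(P)+|E|-O(k^{5/3}).$$

*Proof.* Take the facet inequalities of the Pulleyblank–Cook system, with each $x_e\ge0$ written as $x_e/2\ge0$. For each edge $uv$ add the valid inequality
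$$\frac{x(\delta(u))}{2b_u}+\frac{x(\delta(v))}{2b_v}\le1.\tag{2}$$
Suppose that $G[U]$ has a perfect $b$-matching $z$. Use the integers $z_e$ as multipliers on the inequalities (2). Their sum is
$$\frac12\sum_{v\in U}x(\delta(v))\le\frac{b(U)}2.$$
Adding $-x_e/2\le0$ for each $e\in\delta(U)$ gives $x(E[U])\le b(U)/2$. Thus every member of the Pulleyblank–Cook system is a nonnegative integer combination of ours, and the upper bound follows.

Now let $G=K_k$ with $k\ge5$ and all $b_v=3$. For a four-node set $U$, let $F_U$ be the face on which $x(E[U])=6$. It contains the incidence vector of $E[U]$, and it contains that vector plus any unit vector on an edge disjoint from $U$. So the only nontrivial inequalities of Edmonds that are tight throughout $F_U$ have slacks $3-x(\delta(v))$ for $v\in U$, and $x_e$ for $e\in\delta(U)$. These slacks are linearly independent. Hence every valid slack vanishing on $F_U$ is uniquely of the form
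$$g=\sum_{v\in U}y_v\bigl(3-x(\delta(v))\bigr)+\sum_{e\in\delta(U)}z_ex_e,\qquad y,z\ge0.$$
Call $\{v:y_v>0\}$ the support of $g$. It is the set of nodes saturated throughout the zero set of $g$ in $P$, so it does not depend on $U$. If it has at least two elements, then $g$ does not define a facet.

Fix a smallest admissible system, and let $R$ be the number of its slacks that have a support with at least two elements. Then $R\le\tau(P)-\rho(P)\le\binom k2$.

The supporting function $6-x(E[U])$ has $y_v=1/2$ for all $v\in U$. A slack of the system with support $\{v\}$ has $3y_v=g(0)\in\mathbb Z$, so such slacks alone cannot produce this value. Therefore, for every $U$ and every $v\in U$, the system has a slack whose support $S$ satisfies $v\in S\subseteq U$ and $|S|\ge2$.

Let $d_v$ be the number of nodes $u\ne v$ for which $\{u,v\}$ is not a support. There are $\sum_v\binom{d_v}{3}$ pairs $(v,U)$ that need a support of size three or four. One such support serves at most $3k$ pairs. Hence
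$$\sum_v\binom{d_v}{3}\le3kR=O(k^3).$$
By convexity, $\sum_vd_v=O(k^{5/3})$. Counting the two-element supports gives $R\ge\binom k2-\frac12\sum_vd_v$, as required. ∎

We do not know the exact extremal number in Theorem 1.2 outside the range of part (b), apart from the immediate case $m=n+1$. Nor do we know whether $\tau$ is bounded by a polynomial in $\rho$ for down-monotone 0-1 polytopes.
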